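# ON THE FUNCTIONS THAT CAN BE INTEGRATED BY NEWTON–COTES RULES AT RANDOM POINTS

Claude

*Autonomous unpublished manuscript*

The integral of a Borel function on $[0,1]$ is estimated by the composite $m$-point interpolatory rule whose nodes are 0, 1 and a uniform random sample of size $n$. We ask what has to be assumed about the function. Simpson's rule ($m=3$) is the last rule that converges in probability for all integrable functions: each rule with $m\ge4$ fails for some continuous function. We determine the moduli of continuity that guarantee convergence in probability ($m\ge4$) and almost sure convergence ($m\ge3$). Finally, for every $m\ge2$, the suitably centered error is asymptotically normal at rate $n^{m+1/2}$ if the function agrees, almost everywhere and at 0 and 1, with a member of the Sobolev space $H^m$. For all other Borel functions, the estimator diverges in probability on this scale, under any centering.

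**Key words:** Numerical Integration, Order Statistics, Consistency, Concentration Function, Sobolev Space.

**AMS subject classifications:** 60F05, 60F15, 62G30, 65D30.

## 1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent uniform-$(0,1)$ random variables, let $U_1<\dots<U_n$ be the first $n$ of them in increasing order, and put $U_0=0$, $U_{n+1}=1$. A Borel function $f:[0,1]\to\mathbb R$ is observed at these nodes, and we want to recover $I=I(f)=\int_0^1f(t)\,dt$ when it exists.

Fix $m\ge2$ and write $k=m-1$. For $x=(x_0,\dots,x_k)$ with $x_0<\dots<x_k$, the $m$-point interpolatory rule on $[x_0,x_k]$ has weights

$$w_j(x)=\int_{x_0}^{x_k}\prod_{i\ne j}\frac{t-x_i}{x_j-x_i}\,dt,\qquad j=0,\dots,k.$$

We take $n+1=kN$ with $N$ an integer, and $n\to\infty$ always refers to such $n$. The nodes then form *panels* $\mathbf u_i=(U_{(i-1)k},\dots,U_{ik})$, $i=1,\dots,N$, and the estimator is

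$$I_n=I_n(f)=\sum_{i=1}^N\sum_{j=0}^kw_j(\mathbf u_i)f(U_{(i-1)k+j}).$$

Einmahl and van Zuijlen [5] studied the trapezoidal rule ($m=2$) and Simpson's rule ($m=3$). For the latter they proved that, if $f^{(5)}$ is bounded,

$$n^{7/2}(I_n-I)\xrightarrow{d}\mathcal N\Big(0,\ \frac{35}{3}\int_0^1(f^{(3)})^2\Big).\tag{1}$$

For the plain average of the $f(X_i)$ we know exactly which integrands obey the law of large numbers and which obey the central limit theorem. What are the corresponding conditions for $I_n$? Even consistency is in doubt, because for $m\ge3$ nearly coinciding nodes produce weights of both signs with infinite mean absolute value.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes at 0 and nowhere else. Let $C_\omega$ be the class of $f$ for which $|f(s)-f(t)|$ is bounded by a constant times $\omega(|s-t|)$. For integrable $f$, extended by zero, put $\omega_1(f;t)=\sup_{|h|\le t}\int_{\mathbb R}|f(s+h)-f(s)|\,ds$.

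**Theorem 1:** (a) *If $m\le3$, then $I_n\xrightarrow{P}I$ for every integrable $f$.*

(b) *If $m\ge4$, then $I_n\xrightarrow{P}I$ for every integrable $f$ such that $\omega_1(f;t)\log^{m-3}(1/t)\to0$ as $t\downarrow0$.*

(c) *Let $m\ge4$ and let $\omega$ be a modulus. Then $I_n\xrightarrow{P}I$ for all $f\in C_\omega$ if and only if*

$$\omega(t)\log^{m-3}(1/t)\to0\quad\text{as }t\downarrow0.\tag{2}$$

*If the expression in (2) is unbounded, then for some $f\in C_\omega$ the sequence $I_n$ is not even bounded in probability.*

For almost sure convergence, the trouble begins one rule earlier.

**Theorem 2:** *Let $m\ge3$ and let $\omega$ be a modulus. Then $I_n\to I$ a.s. for each $f\in C_\omega$ if and only if*

$$\int_0^1\frac{\omega(t)}{t}\log^{m-3}(1/t)\,dt<\infty.\tag{3}$$

*If (3) fails, then $\limsup|I_n|=\infty$ a.s. for some $f\in C_\omega$.*

For Simpson's rule, (3) is Dini's condition.

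Our last result classifies individual functions. Let $H^m$ consist of the $F$ on $[0,1]$ with $F^{(m-1)}$ absolutely continuous and $F^{(m)}\in L^2$. Call $f$ and $F$ *equivalent* if they agree almost everywhere and at 0 and 1. In that case $I_n(f)=I_n(F)$ a.s. Let $E_1,E_2,\dots$ be independent standard exponential variables, $T_0=0$, $T_j=E_1+\dots+E_j$, and

$$R=-\frac1{m!}\int_0^{T_k}\prod_{j=0}^k(t-T_j)\,dt,\qquad \mu=\frac{\mathbb ER}{k},\qquad v=\frac{\mathbb E(R-\mu T_k)^2}{k}.$$

By reflection, $\mu=0$ for odd $m$. The pair $(\mu,v)$ equals $(1/2,7/2)$ for $m=2$ and $(0,35/3)$ for $m=3$.

**Theorem 3:** *Let $m\ge2$ and let $f:[0,1]\to\mathbb R$ be a Borel function.*

(a) *If $f$ is equivalent to $F\in H^m$ and $g=F^{(m)}$, then*

$$n^{m+1/2}\Big(I_n-I-\frac{\mu}{n^m}\int_0^1g\Big)\xrightarrow{d}\mathcal N\Big(0,\ v\int_0^1g^2-m^2\mu^2\Big(\int_0^1g\Big)^2\Big).$$

(b) *Otherwise, $n^{m+1/2}|I_n-\alpha_n|\xrightarrow{P}\infty$ for every real sequence $(\alpha_n)$.*

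Thus (1) needs only a square integrable third derivative. Without one (up to equivalence), no subsequence of its left-hand side is tight.

**Remark 1:** The closest earlier result is (1). The trapezoidal rule at uniform order statistics goes back to Yakowitz, Krimmel and Szidarovszky [14], who bounded its mean square error for twice continuously differentiable $f$. Stehr and Kiderlen [11] obtain variance asymptotics for Newton–Cotes rules on stationary point processes, for piecewise smooth integrands and under integrability conditions on the spacings. Dirichlet designs are treated in [15], of which we have seen only the abstract. The order $n^{-m-1/2}$ is the optimal Monte Carlo order on the unit ball of $H^m$, and other estimators are known to attain it with independent nodes; see Krieg, Novak and Sonnleitner [7].

The consistency results we know for rough integrands concern nonnegative weights. Takahashi [13], working on a question of Itô, proved almost sure convergence of Riemann sums at the $U_i$ for $f\in L^p$, $p>1$. Hofstadler and Rudolf [6] treat monotone estimators on $L^1$. The case $m=2$ of Theorem 1(a) is of this kind and is included only for completeness. We know of no earlier version of the other assertions of Theorem 1, of Theorem 2, or of the dichotomy in Theorem 3.

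**Remark 2:** Equidistant nodes behave differently in two respects. First, every composite $m$-point rule then converges for all Riemann integrable functions, so the threshold between three and four points is caused by the randomness. Second, every integrable $f$ with $f(1-t)=-f(t)$ is then integrated exactly. Inverse theorems, such as those of Rahman and Schmeisser [9], must therefore exclude or control the odd part of $f$. Theorem 3 needs no such side condition. It resembles the formula of Bourgain, Brezis and Mironescu [4], in which a limit equals a Sobolev seminorm whether or not that seminorm is finite.

**Remark 3:** Several devices in the proofs are borrowed. Measuring local oscillation by a quantile is an idea of John and Strömberg; see [12]. Gluing local polynomials and building counterexamples from random signs are classical techniques. Inequality (9) below is a reversed-time argument of Ottaviani's type.

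## 2. Proofs

The letters $c,C$ denote positive constants that may change from line to line and never depend on the sample size. In the lemmas they depend only on $m$. We write $|B|$ for Lebesgue measure, $L=L(x)=x_k-x_0$, $L_n^*=\max_iL(\mathbf u_i)$ and $\gamma=\max(m-3,0)$. We begin with standard facts on spacings.

**Lemma 1:** *We have $(U_0,\dots,U_{n+1})\overset d=(T_0,\dots,T_{n+1})/T_{n+1}$. Almost surely, $L_n^*\le n^{-1/2}$ for all large $n$.*

For the first assertion see [10], p. 721. The second follows from $\mathbb P(L_n^*>t)\le(n+1)(1-t/k)^n$ and the Borel–Cantelli lemma.

The logarithms in our theorems come from the next lemma. Put $W_j=w_j(T_0,\dots,T_k)$ and $W=\sum_j|W_j|$.

**Lemma 2:** (i) *Let $m\ge3$, $x_0=0$, $x_k=1$, and let $x_1,\dots,x_{k-1}$ be the order statistics of $m-2$ independent uniform variables. Then for $t\ge2$,*

$$c\,\frac{\log^\gamma t}{t}\le\mathbb P(|w_1(x)|>t)\le\mathbb P\Big(\sum_j|w_j(x)|>t\Big)\le C\,\frac{\log^\gamma t}{t}.$$

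(ii) *For $m\ge2$ and $s>0$,*

$$G(s):=\mathbb E\min(1,s^2W^2)\le Cs\log^\gamma(e+1/s),\qquad \mathbb E\min(1,sW)\le Cs\log^{\gamma+1}(e+1/s).$$

**Proof:** For $0<s\le1$,

$$\Big|\Big\{y\in(0,1)^{m-2}:\prod_i y_i\le s\Big\}\Big|=s\sum_{j=0}^{m-3}\frac{\log^j(1/s)}{j!}.\tag{4}$$

Let $V_1,\dots,V_{m-2}$ be the unordered interior nodes. In absolute value, the weights of 0, 1 and $V_1$ are at most

$$\frac1{\prod_iV_i},\qquad\frac1{\prod_i(1-V_i)},\qquad\frac2{\min(V_1,1-V_1)\prod_{i\ge2}|V_i-V_1|}.$$

Each denominator is a product of $m-2$ variables with a bounded joint density on $(0,1)^{m-2}$. So (4) gives the upper bound in (i).

For the lower bound, take $V_1=y_1$ and $V_i=y_1+y_i$ for $i\ge2$, where $y\in(0,\eta)^{m-2}$ and $\eta$ is small and fixed. Then $x_1=V_1$. The numerator $\int_0^1t(t-1)\prod_{i\ge2}(t-V_i)\,dt$ of $w_1$ is close to $\int_0^1t^{m-2}(t-1)\,dt\neq0$. Hence $|w_1|\ge c/\prod y_i$, and (4) applies again.

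For (ii), write $W=T_kW^\circ$, where $W^\circ$ is independent of $T_k$. By (i), $\mathbb P(W^\circ>t)\le C\log^\gamma(e+t)/(1+t)$. This also holds for $m=2$, where $W^\circ=1$. Integrating the tail gives both bounds with $W^\circ$ in place of $W$. Now replace $s$ by $sT_k$, use

$$\log\big(e+1/(sT_k)\big)\le\log(e+1/s)\big(1+\log_+(1/T_k)\big),$$

and take expectations. $\square$

Let $\nu_n$ be the measure on $\{x\in\mathbb R^m:x_0<\dots<x_k\}$ with density $k^{-1}n^me^{-nL(x)}$. Equivalently,

$$\int\varphi\,d\nu_n=\frac nk\int_{\mathbb R}\mathbb E\,\varphi\Big(t+\frac{T_0}n,\dots,t+\frac{T_k}n\Big)dt.\tag{5}$$

**Lemma 3:** *Let $\varphi\in L^2(\nu_n)$ vanish unless $[x_0,x_k]$ meets $[0,1]$. Then for $\lambda>0$,*

$$\mathbb P\Big(\Big|\sum_{i=2}^{N-1}\varphi(\mathbf u_i)-\int\varphi\,d\nu_n\Big|>\lambda\Big)\le\frac C{\lambda^2}\int\varphi^2d\nu_n+\mathbb P(L_n^*>1/4).$$

**Proof:** Let $B$ be the set of $x$ for which $[x_0,x_k]$ contains 0 or 1, or lies in $(0,1)$ and has length greater than $1/4$. By (5), $\nu_n(B)\le2+(n/k)\mathbb P(T_k>n/4)\le6$. Hence $(\int_B\varphi\,d\nu_n)^2\le6\int\varphi^2d\nu_n$. If $L_n^*\le1/4$, no panel in the sum belongs to $B$. It therefore suffices to prove the bound, without its last term, when $\varphi=0$ on $B$.

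Split $\varphi$ according to the sign of $x_0+x_k-1$. The measure $\nu_n$ and the law of the set of panels are invariant under $t\mapsto1-t$, so we may assume that $\varphi$ vanishes unless $0<x_0<x_k<3/4$. The sum then depends only on the sample points in $(0,3/4)$. With respect to a Poisson process of intensity $n$, their law has density

$$\mathbb P(\mathrm{Poi}(n/4)=n-j)\big/\mathbb P(\mathrm{Poi}(n)=n)\le C,$$

where $j$ is the number of these points. So we may replace the sample by a Poisson process on $(0,\infty)$, which we rescale to unit intensity.

Let $\tau_i=T_{ik}$, $i\ge1$, and let $\xi_i$ be the vector of the $k$ spacings following $\tau_i$. The sum becomes $\sum_{i\ge1}\varphi(\tau_i,\xi_i)$, and $\nu_n$ becomes the product of $k^{-1}dt$ and the law of $\xi_1$. The renewal density of $(\tau_i)$ is

$$u(t)=\mathbb P(\mathrm{Poi}(t)\equiv k-1\bmod k)\le1,$$

and averaging over the $k$th roots of unity gives $|u(t)-1/k|\le e^{-ct}$.

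Put $\bar\varphi(t)=\mathbb E\varphi(t,\xi_1)$, so that $\int\bar\varphi^2\le k\int\varphi^2d\nu_n$. The variables $\varphi(\tau_i,\xi_i)-\bar\varphi(\tau_i)$ are martingale differences, and their sum has second moment at most $k\int\varphi^2d\nu_n$. The mean of $\sum\bar\varphi(\tau_i)$ is $\int\bar\varphi u$, which differs from $\int\varphi\,d\nu_n$ by at most $C(\int\bar\varphi^2)^{1/2}$. Its variance is

$$\int\bar\varphi^2u+2\iint_{0<s<t}\bar\varphi(s)\bar\varphi(t)u(s)\{u(t-s)-u(t)\}\,ds\,dt\le C\int\bar\varphi^2,$$

because $|u(t-s)-u(t)|\le2e^{-c(t-s)}$. Chebyshev's inequality finishes the proof. $\square$

**Proof of Theorem 1(a) and (b):** In both cases $\omega_1(f;t)\log^\gamma(1/t)\to0$. In case (a) this is the continuity of translation in $L^1$.

The end panels are negligible. Indeed, $n\sum_j|w_j(\mathbf u_1)|=O_p(1)$ by Lemma 1. For $1\le j\le k$, the density of $U_j$ divided by $n$ is at most 1 and tends to 0 on $(0,1)$, so $\mathbb E|f(U_j)|=o(n)$. The same is trivially true for $j=0$. The panel $\mathbf u_N$ is handled by symmetry. It remains to consider $I_n'$, the part of $I_n$ coming from $\mathbf u_2,\dots,\mathbf u_{N-1}$.

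Let $F_n$ be the convolution of $f$ with a fixed smooth probability density on $[-1,1]$, rescaled to $[-n^{-1/4},n^{-1/4}]$. Put $g_n=(f-F_n)1_{[0,1]}$. Then $\|g_n\|_1\log^\gamma n\to0$ and $\|F_n^{(m)}\|_\infty\le Cn^{(m+1)/4}$. By the interpolation error formula and Lemma 1,

$$\Big|I_n'(F_n)-\int_{U_k}^{U_{n+1-k}}F_n\Big|\le\|F_n^{(m)}\|_\infty(L_n^*)^m\to0\quad\text{a.s.}$$

Hence $I_n'(F_n)\to I$ a.s., and we have to show that $I_n'(g_n)\xrightarrow{P}0$.

By Lemma 2(ii), together with the monotonicity of $G$ on the set where $|g_n|<1/n$,

$$\beta_n:=n\int_0^1G(|g_n(t)|/n)\,dt\le C(\|g_n\|_1+1/n)\log^\gamma n\to0.$$

Write $\langle y\rangle=y1_{\{|y|\le1\}}$ and $\varphi(x)=\sum_j\langle w_j(x)g_n(x_j)\rangle$. The intensity of the panels $\mathbf u_2,\dots,\mathbf u_{N-1}$ is at most $n^m(1-L)^{n-m}dx\le C\,d\nu_n$. Using (5), with the substitution $t\mapsto t-T_j/n$ in the $j$th term, we get

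$$\mathbb P\Big(I_n'(g_n)\ne\sum_{i=2}^{N-1}\varphi(\mathbf u_i)\Big)\le C\beta_n,\qquad\int\varphi^2d\nu_n\le C\beta_n,\tag{6}$$

and

$$\int\varphi\,d\nu_n=\frac nk\int_0^1\mathbb E\sum_j\langle W_jg_n(t)/n\rangle\,dt.$$

Bounding these $m$ terms separately would lose a factor $\log n$. However, $\sum_jW_j=T_k$, and therefore

$$\Big|\sum_j\langle sW_j\rangle\Big|\le|s|T_k+m1_{\{|s|W>1\}}.$$

This gives

$$\Big|\int\varphi\,d\nu_n\Big|\le\|g_n\|_1+C\beta_n.\tag{7}$$

Now (6), (7) and Lemma 3 show that $I_n'(g_n)\xrightarrow{P}0$. $\square$

The negative results require some preparation. Put $\kappa=\max(k,2)$ and call the vectors $(U_{(i-1)\kappa},\dots,U_{i\kappa})$, $1\le i\le(n+1)/\kappa$, *blocks*. These are the panels if $m\ge3$, and pairs of panels if $m=2$. We use two elementary properties of order statistics.

(B1) Given the end points of all blocks, their interior nodes form independent uniform samples from the respective intervals.

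(B2) Given the numbers of sample points in the intervals of a partition of $[0,1]$, these intervals carry independent uniform samples with known ranks. An interval with exactly $2\kappa$ sample points contains a complete block, and we select the first one. Its end points are two specified order statistics of the $2\kappa$ points, so it covers at least $15/16$ of the interval with probability at least $c$. Property (B1) continues to hold for the selected blocks.

**Lemma 4:** *Let $n/2\le n'\le n$. Take non-overlapping intervals $J\subset[0,1]$ of length $1/n$ and numbers $y_J\in[0,1]$ with sum $Y>0$. Call $J$ full if it contains exactly $2\kappa$ out of $n'$ independent uniform points. Then, uniformly in these choices,*

$$\mathbb P\Big(\sum_{J\text{ full}}y_J<cY\Big)\le\frac CY+o(1)\quad\text{as }n\to\infty.$$

**Proof:** By the Poisson approximation to the multinomial distribution, the indicators of being full have a common mean, eventually at least $2c$, and a common covariance that is uniformly $o(1)$. So the sum has mean at least $2cY$ and variance at most $Y+o(1)Y^2$. Apply Chebyshev's inequality. $\square$

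**Lemma 5:** *Let $m\ge3$ and $n_r=k2^r-1$. Let $M_r=\max_i|w_1(\mathbf u_i)|$, computed at $n=n_r$. For all large $r$ and all $y\ge1$,*

$$\mathbb P(M_r>y\mid X_1,\dots,X_{n_{r-1}})\ge c\min(1,r^{m-3}/y).$$

**Proof:** Divide $[0,1]$ into $n=n_r$ equal intervals. At least $n/2$ of them contain none of $X_1,\dots,X_{n_{r-1}}$. By Lemma 4, with conditional probability at least $1/2$, at least $cn$ of these receive exactly $2\kappa$ of the new points. Condition on all the counts. By (B2) and Lemma 2(i), the selected panels in these intervals independently have $|w_1|>y$ with probability at least $c\log^{m-3}(2ny)/(2ny)$. The assertion follows. $\square$

**Proof of Theorem 1(c):** If $f\in C_\omega$, then $\omega_1(f;t)\le C\omega(t)+2t\|f\|_\infty$. So (2) is sufficient, by (b).

The following construction works for all $m\ge3$ and will be used again. For $l\ge1$ put

$$\delta_l=2^{-2^l},\qquad a_l^\circ=\omega(\delta_l)-\omega(\delta_{l+1}),\qquad a_l=a_l^\circ1_{\{a_l^\circ\ge\sqrt{\delta_l}\}}.$$

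Let $\varepsilon=(\varepsilon_{l,i})$ be independent symmetric signs, independent of the sample, and define

$$f_\varepsilon(t)=\sum_{l\ge1}a_l\sum_{i=0}^{1/\delta_l}\varepsilon_{l,i}\,(1-|t/\delta_l-i|)_+.$$

We check that $f_\varepsilon\in C_\omega$ for every $\varepsilon$. An increment of $f_\varepsilon$ over a distance $t$ is at most $2\sum_la_l\min(1,t/\delta_l)$. In this sum, the terms with $\delta_l\le t$ add up to at most $\omega(t)$. Let $l$ be the largest index, if there is one, with $\delta_l>t$ and $a_l>0$. Then

$$\sum_{j<l}\frac{a_j}{\delta_j}\le\frac{2\omega(1)}{\sqrt{\delta_l}}\le2\omega(1)\frac{a_l}{\delta_l},$$

and $ta_l/\delta_l\le t\omega(\delta_l)/\delta_l\le\omega(t)$ by concavity. This proves the claim.

Define $l(r)$ by $4r\le2^{l(r)}<8r$ and put $b_r=a_{l(r)}$, so that $b_r\to0$. Let $A_r$ be the event that all spacings at $n=n_r$ exceed $2\delta_{l(r)}$. Then $\mathbb P(A_r^c)\le Cn_r^2\delta_{l(r)}\le C4^{-r}$.

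The node that realizes $M_r$ belongs to only one panel. One of the triangular functions of level $l(r)$ is at least $1/2$ at this node, and on $A_r$ it vanishes at all other nodes. In $I_{n_r}(f_\varepsilon)-I(f_\varepsilon)$, the corresponding sign therefore has a coefficient of absolute value at least $b_r(M_r/2-1)$. Reversing this one sign shows that, for every sample in $A_r$,

$$\mathbb P_\varepsilon\big(|I_{n_r}(f_\varepsilon)-I(f_\varepsilon)|\ge b_r(M_r/2-1)\big)\ge\tfrac12.\tag{8}$$

Now let $m\ge4$. For $\delta_{l+1}\le t\le\delta_l$,

$$\omega(t)\log^{m-3}(1/t)\le C2^{l(m-3)}\sum_{j\ge l}a_j^\circ\le C\sup_{j\ge l}2^{j(m-3)}\big(a_j+\sqrt{\delta_j}\big).$$

So if (2) fails, $b_rr^{m-3}$ tends along a subsequence to a limit in $(0,\infty]$. If the expression in (2) is unbounded, we can take this limit to be $\infty$. By (8) and Lemma 5 with $y=r^{m-3}$, the probability

$$p_r(\varepsilon)=\mathbb P\big(|I_{n_r}(f_\varepsilon)-I(f_\varepsilon)|\ge b_rr^{m-3}/3\big)$$

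satisfies $\mathbb E_\varepsilon p_r\ge c$ for large $r$. By Fatou's lemma there is an $\varepsilon$ with $\limsup p_r(\varepsilon)>0$ along the subsequence. This $f_\varepsilon$ has the required properties. $\square$

**Proof of Theorem 2:** Suppose first that (3) fails, and keep the notation of the preceding proof. Splitting the integral at the $\delta_l$ gives $\sum_l\omega(\delta_l)2^{l(m-2)}=\infty$. Substitute $\omega(\delta_l)=\sum_{j\ge l}a_j^\circ$ and interchange the sums. Since $a_l^\circ\le a_l+\sqrt{\delta_l}$, we find $\sum_la_l2^{l(m-2)}=\infty$, that is, $\sum_rb_rr^{m-3}=\infty$.

By Lemma 5 and Lévy's conditional Borel–Cantelli lemma, $\limsup b_rM_r=\infty$ a.s. Moreover, almost surely $A_r$ occurs for all large $r$. For a sample sequence with these two properties, (8) and Fatou's lemma give

$$\mathbb P_\varepsilon(\limsup|I_n(f_\varepsilon)|=\infty)\ge\tfrac12.$$

By Fubini's theorem, there is an $\varepsilon$ for which $\limsup|I_n(f_\varepsilon)|=\infty$ with positive probability. This event is invariant under finite permutations of the $X_i$, so by the Hewitt–Savage law it has probability one.

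Now assume (3). For every integer $n\ge k$, without the divisibility restriction, put

$$\Lambda_n=\sum_{i=0}^{n+1-k}\sum_{j=0}^k|w_j(U_i,\dots,U_{i+k})|.$$

Let $f\in C_\omega$. Subtracting from $f$ its mean on each panel gives $|I_n-I|\le C\omega(L_n^*)\Lambda_n$. Write $q=2^r$ and $\rho_r=\omega(2^{-r/2})$. By Lemma 1, it suffices to prove that $\rho_r\max_{q\le n\le2q}\Lambda_n\to0$ a.s.

We first reduce to a single sample size. Let $q\le n\le2q$, and let $\mathcal G_n$ be generated by the unordered set $\{X_1,\dots,X_n\}$ and by $X_{n+1},X_{n+2},\dots$. Given $\mathcal G_n$, the set $\{X_1,\dots,X_q\}$ is a uniformly chosen subset of size $q$. For large $q$, any $m$ consecutive nodes at time $n$ are all present at time $q$ with conditional probability at least $p=3^{-m}$, and they are then consecutive at time $q$ as well.

So $\Lambda_q$ dominates a variable with values in $[0,\Lambda_n]$ and conditional mean at least $p\Lambda_n$. Consequently $\mathbb P(\Lambda_q\ge p\Lambda_n/2\mid\mathcal G_n)\ge p/2$. The event that $n$ is the last index in $[q,2q]$ with $\Lambda_n>\lambda$ belongs to $\mathcal G_n$. Summing over $n$, we obtain

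$$\mathbb P\Big(\max_{q\le n\le2q}\Lambda_n>\lambda\Big)\le\frac2p\,\mathbb P(\Lambda_q>p\lambda/2).\tag{9}$$

By Lemma 1, $\Lambda_q\overset d=T_{q+1}^{-1}\sum_iW^{(i)}$. Here there are at most $q$ terms, each distributed as $W$, and terms whose indices differ by at least $k$ are independent. Also, $\mathbb P(T_{q+1}<q/2)\le C/q$.

Put $s=\rho_r/q$. Concavity gives $\rho_r\ge\omega(1)2^{-r/2}$, so $\log(e+1/s)\le Cr$. By Lemma 2(ii), the probability that some $sW^{(i)}$ exceeds 1 and the variance of $\sum_i\min(1,sW^{(i)})$ are both at most $C\rho_rr^{m-3}$. The mean of this sum is at most $C\rho_rr^{m-2}$.

Condition (3) implies $\sum\rho_rr^{m-3}<\infty$. Since $\rho_r$ is nonincreasing, it follows that $\rho_rr^{m-2}\to0$. Chebyshev's inequality now yields $\sum_r\mathbb P(\rho_r\Lambda_{2^r}>\eta)<\infty$ for each $\eta>0$. By (9) and the Borel–Cantelli lemma, we are done. $\square$

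**Proof of Theorem 3(a):** We may take $f=F$. In terms of divided differences, the error of the rule on $[x_0,x_k]$ is

$$-\int_{x_0}^{x_k}f[x_0,\dots,x_k,t]\prod_j(t-x_j)\,dt.$$

Here $m!\,f[x_0,\dots,x_k,t]$ is the average of $g$ against a B-spline, which is a probability density on $[x_0,x_k]$ bounded by $m/L$; see [2]. So the error has the form

$$e_g(x)=\int_{x_0}^{x_k}K(x,s)g(s)\,ds,$$

where $|K|\le L^m$, $K$ is invariant under simultaneous translation of $x$ and $s$, and $e_1(hT_0,\dots,hT_k)=h^{m+1}R$. Extend $g$ by zero. From (5) and the Cauchy–Schwarz inequality,

$$\int e_g\,d\nu_n=\frac{\mu}{n^m}\int g,\qquad\int e_g^2\,d\nu_n\le\frac{C}{n^{2m+1}}\int g^2.$$

Moreover, $|e_g(\mathbf u_1)|\le U_k^{m+1/2}(\int_0^{U_k}g^2)^{1/2}=o_p(n^{-m-1/2})$, and likewise for $\mathbf u_N$. The normalized error in the theorem is a linear function of $g$, say $Z_n(g)$, and Lemma 3 gives

$$\limsup_n\mathbb P(|Z_n(g)|>\lambda)\le C\lambda^{-2}\int g^2,$$

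with $C$ depending only on $m$. The asserted limiting variance is continuous in $g\in L^2$. By Theorem 3.2 of [1], it therefore suffices to treat $g\in C^1[0,1]$.

Use the representation in Lemma 1, with $S=T_{n+1}$. The $i$th panel then has length $\ell_i/S$ and right end point $t_i=T_{ik}/S$, and $e_1(\mathbf u_i)=R_i/S^{m+1}$, where the $(R_i,\ell_i)$ are independent copies of $(R,T_k)$. Put $Y_i=R_i-\mu\ell_i$. Since $g$ is Lipschitz,

$$\sum_ie_g(\mathbf u_i)=S^{-m-1}\sum_ig(t_i)R_i+O_p(n^{-m-1}),\qquad\sum_ig(t_i)\frac{\ell_i}S=\int g+O_p(n^{-1}).$$

Hence

$$Z_n(g)=\Big(\frac nS\Big)^{m+1}\frac1{\sqrt n}\sum_ig(t_i)Y_i+\mu\sqrt n\Big(\Big(\frac nS\Big)^m-1\Big)\int g+o_p(1).$$

With $B_n(j)=n^{-1/2}\sum_{i\le j}Y_i$ and $N(t)=\#\{i:t_i\le t\}$, we have

$$\frac1{\sqrt n}\sum_i\{g(t_i)-g(i/N)\}Y_i=\int_0^1g'(t)\{B_n(\lfloor Nt\rfloor)-B_n(N(t))\}\,dt.$$

This is $o_p(1)$ by Donsker's theorem, because $\sup_t|N(t)/N-t|\xrightarrow{P}0$. Expanding $(n/S)^m$, we arrive at

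$$Z_n(g)=\frac1{\sqrt n}\sum_{i=1}^N\Big\{g(i/N)Y_i-m\mu(\ell_i-k)\int g\Big\}+o_p(1).$$

The summands are independent and centered, with bounded fourth moments, so Lyapunov's theorem applies. Since $R/T_k^{m+1}$ is independent of the gamma variable $T_k$, we have $\operatorname{Cov}(R,T_k)=(m+1)\mathbb ER$. Thus $\operatorname{Var}Y_i=kv$, $\operatorname{Var}\ell_i=k$ and $\operatorname{Cov}(Y_i,\ell_i)=mk\mu$, which gives the stated variance. $\square$

For the converse we need two classical inequalities. Write $Q(\zeta;\lambda)=\sup_\alpha\mathbb P(|\zeta-\alpha|\le\lambda)$. The Kolmogorov–Rogozin inequality (see [8], Chapter 2) states that for independent $\zeta_i$ and $0<\lambda_i\le\lambda$,

$$Q\Big(\sum_i\zeta_i;\lambda\Big)\le C\lambda\Big(\sum_i\lambda_i^2\{1-Q(\zeta_i;\lambda_i)\}\Big)^{-1/2},\tag{10}$$

with an absolute constant $C$. Next, let $\mathcal P$ denote the polynomials of degree less than $m$. Suppose $p\in\mathcal P$ and $|p|\le y$ on a subset of an interval $J$ of measure at least $\eta|J|$. Then the inequalities of Remez and Markov (see [3], Chapter 5) give

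$$\sup_J|p^{(j)}|\le C(m,\eta)\,y\,|J|^{-j},\qquad j\ge0.\tag{11}$$

**Proof of Theorem 3(b):** Put $\lambda_n=n^{-m-1/2}$. Since $Q(I_n;j\lambda_n)\le jQ(I_n;\lambda_n)$ for positive integers $j$, it is enough to prove $Q(I_n;\lambda_n)\to0$. We assume instead that

$$Q(I_n;\lambda_n)>q>0\tag{12}$$

along a subsequence, to which $n$ is restricted from now on. We shall deduce that $f$ is equivalent to a member of $H^m$.

*Step 1: moving one node.* In a block with end points $a<b$, choose an interior node $z$ at random and call it *free*. By (B1), it is uniform on $(a,b)$ given the other nodes.

If $m\ge3$, let $y_1,\dots,y_{m-1}$ be the other nodes of the block, and let $p_0$ be the polynomial of degree at most $m-2$ that interpolates $f$ there. Put

$$\pi(t)=\prod_j\frac{t-y_j}{b-a},\qquad\theta=\frac1{b-a}\int_a^b\pi(t)\,dt.$$

If $m=2$, let $p_0$ be the linear interpolant at $a$ and $b$, and put $\pi\equiv1$, $\theta=1/2$.

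In all cases $|\pi|\le1$ on $[a,b]$, and the conditional law of $\theta$ given $a,b$ depends only on $m$. Also $\theta\neq0$ a.s., since $\theta$ is a nonzero polynomial in the relative positions of the remaining interior nodes. By Newton's interpolation formula, or directly if $m=2$, the block contributes to $I_n$ a term not involving $z$, plus

$$\zeta=\theta(b-a)\,\frac{f(z)-p_0(z)}{\pi(z)}.$$

For real $\alpha$, put $p=p_0+\alpha\pi/(\theta(b-a))\in\mathcal P$. Then

$$(f-p)(a)=(f-p)(b),\qquad\text{and}\qquad|\zeta-\alpha|\le\lambda\ \Longrightarrow\ |f(z)-p(z)|\le\frac\lambda{|\theta|(b-a)}.\tag{13}$$

*Step 2: local polynomial approximation.* For an interval $J$, define the finite number

$$d(J)=\inf\big\{y\ge0:\ |\{t\in J:|f(t)-p(t)|>y\}|\le|J|/8\text{ for some }p\in\mathcal P\big\}.$$

Let $J_i=[i/(2n),(i+2)/(2n)]$, $i=0,\dots,2n-2$. We claim that

$$\sum_i\min\big(1,n^{2m-1}d(J_i)^2\big)\le C.\tag{14}$$

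If not, then along a further subsequence the sum over the even $i$, or over the odd $i$, tends to infinity. The intervals in that sum do not overlap. By Lemma 4 with $n'=n$, the sum over the full ones tends to infinity in probability.

In each full interval, select a block as in (B2), and a free node in it. Fix $\theta_0>0$ with $\mathbb P(|\theta|\ge\theta_0)\ge1/2$. Call the interval *good* if $b-a\ge15/(16n)$ and $|\theta|\ge\theta_0$. Given the counts, the full intervals are good independently, with probabilities at least $c$. By Chebyshev's inequality, the sum over the good intervals also tends to infinity in probability.

Now condition on everything except the positions of the free nodes in the good intervals. Then $I_n$ is a constant plus a sum of independent variables $\zeta_J$, one for each good $J$. Suppose $d(J)>0$. For every $p\in\mathcal P$, we have $|f-p|>d(J)/2$ on a subset of $J$ of measure greater than $1/(8n)$, and hence on a subset of $(a,b)$ of measure at least $1/(16n)$. By (13), conditionally,

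$$Q\big(\zeta_J;\theta_0d(J)/(4n)\big)\le15/16.$$

Apply (10) with $\lambda=\lambda_n$ and $\lambda_J=\min(\lambda_n,\theta_0d(J)/(4n))$. Terms with $d(J)=0$ can be omitted, because adding an independent variable does not increase $Q$. It follows that the conditional value of $Q(I_n;\lambda_n)$ tends to zero in probability. Taking expectations contradicts (12), and (14) is proved.

*Step 3: $f$ is piecewise in $H^m$.* Call $J_i$ *exceptional* if $n^{2m-1}d(J_i)^2>1$. By (14), the number of exceptional intervals is bounded. Passing to a subsequence, we find a finite set $\Gamma\supset\{0,1\}$ such that each neighborhood of $\Gamma$ eventually contains all of them. Let $V$ be a nondegenerate compact interval in $[0,1]\setminus\Gamma$.

Put $d_i=d(J_i)+n^{-m}$. Choose $p_i\in\mathcal P$ with $|f-p_i|\le d_i$ on $J_i$ outside a set of measure at most $1/(8n)$. On at least half of $J_i\cap J_{i+1}$, the inequalities for $p_i$ and $p_{i+1}$ both hold. So by (11),

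$$|(p_{i+1}-p_i)^{(j)}|\le Cn^j(d_i+d_{i+1})\quad\text{on }J_i\cap J_{i+1}.$$

Take a smooth $\chi:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1. Define

$$F_n(t)=p_i(t)+\chi(2nt-i-1)\{p_{i+1}(t)-p_i(t)\},\qquad t\in J_i\cap J_{i+1}.$$

These pieces join to a smooth function on $[1/(2n),1-1/(2n)]$. For large $n$, no exceptional interval meets $V$. Leibniz's rule and (14) then give

$$\int_V(F_n^{(m)})^2\le Cn^{2m-1}\sum_{J_i\text{ not exceptional}}d_i^2\le C_0,\tag{15}$$

where $C_0$ does not depend on $V$.

The set $D_n=\{|F_n-f|\le2n^{1/2-m}\}$ fills at least half of each $J_i\cap J_{i+1}$ that meets $V$. Therefore

$$\liminf_n|D_n\cap B|\ge|B|/2\tag{16}$$

for all intervals $B\subset V$. Approximation by finite unions of intervals extends (16) to all Borel sets $B\subset V$.

By (15) and Taylor's formula, $F_n$ is on $V$ the sum of a member of $\mathcal P$ and a function bounded in $H^m(V)$. Apply (16) to a set of positive measure on which $f$ is bounded. Then (11) shows that the polynomial parts are bounded too. So a subsequence of $(F_n)$ converges, uniformly on $V$ and weakly in $H^m(V)$, to some $F$ with $\int_V(F^{(m)})^2\le C_0$. For $\eta>0$, the set $\{t\in V:|f(t)-F(t)|>\eta\}$ is eventually disjoint from $D_n$ along this subsequence. By (16) it is null, so $f=F$ a.e. on $V$.

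Let $V$ increase to a component of $[0,1]\setminus\Gamma$. Since $C_0$ is fixed, $f$ agrees a.e. on this component with an $H^m$ function on its closure. Changing $f$ on a null subset of $(0,1)$, we may assume that the agreement holds everywhere on each component.

*Step 4: the pieces fit together.* Let $t_0\in\Gamma\cap(0,1)$, and let $p_-,p_+\in\mathcal P$ be the left and right Taylor polynomials of $f$ at $t_0$. Near $t_0$, on the respective sides, the Cauchy–Schwarz inequality gives

$$|f(t)-p_\pm(t)|\le C|t-t_0|^{m-1/2}.\tag{17}$$

Suppose $p_+\ne p_-$. Then $|p_+(t)-p_-(t)|\ge c|t-t_0|^{m-1}$ near $t_0$.

Consider the block $[a,b]$ containing $t_0$, with a free node in it. Choose $\eta>0$ so small that, for large $n$, with probability at least $1-q/2$ the following hold: this block exists, both $t_0-a$ and $b-t_0$ lie in $[\eta/n,1/(\eta n)]$, and $|\theta|\ge\eta$. By (12), there is a position of the non-free nodes with these properties for which, conditionally, $Q(\zeta;\lambda_n)>q/2$.

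By (13), there is then a $p\in\mathcal P$ with $(f-p)(a)=(f-p)(b)$ such that $|f-p|\le Cn^{1/2-m}$ on a subset of $(a,b)$ of measure at least $q(b-a)/2$. At least half of this subset lies on one side of $t_0$, say the right. From (17) and (11) we get $|p-p_+|\le Cn^{1/2-m}$ on all of $[a,b]$. Using (17) again,

$$|(f-p)(b)|\le Cn^{1/2-m},\qquad|(f-p)(a)|\ge cn^{1-m}-Cn^{1/2-m}.$$

For large $n$ this contradicts $(f-p)(a)=(f-p)(b)$. Hence $p_+=p_-$ at every point of $\Gamma\cap(0,1)$, and $f=F$ a.e. for a single $F\in H^m$.

Finally, apply the same argument to the first block, with $a=t_0=0$ and with no condition on $t_0-a$. It gives $(f-p)(b)\to0$ and $(f-p)(0)\to f(0)-F(0)$, so $f(0)=F(0)$. By reflection, $f(1)=F(1)$. Thus $f$ is equivalent to $F$. $\square$
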